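\documentclass{article}

\usepackage{a4}
\usepackage{amsmath,amsthm,amsfonts}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\numberwithin{equation}{section}

\title{A direct proof of robust finite element error estimates for
  distributed elliptic optimal control problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
For the distributed control of the Poisson equation with $L^2$
regularization, Langer, L\"oscher, Steinbach, and Yang proved that the
finite element state $u_{\varrho h}$ approximates a target
$\overline{u} \in H^1_0(\Omega) \cap H^s(\Omega)$, $s=1,2$, with an $L^2$
error of order $h^s$ when the regularization parameter is $\varrho = h^4$.
We give a short proof of this theorem. It compares $u_{\varrho h}$ directly
with an interpolant of the target, by testing the discrete equations once.
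The solution of the continuous control problem, C\'ea's lemma, inverse
inequalities, and elliptic regularity are not used. The finite element
space only has to be conforming and to have the standard approximation
property. In particular, the result holds for piecewise linear elements on
shape regular meshes of any Lipschitz polytope, and for every $\varrho > 0$
the error is at most of order $\max\{h^s,\varrho^{s/4}\}$.
\end{abstract}

\noindent
\textbf{Keywords:} Elliptic optimal control, $L^2$ regularization,
finite elements, parameter-robust error estimates.

\smallskip

\noindent
\textbf{MSC:} 49J20, 49M25, 35J05, 65N15, 65N30

\section{Introduction}
\label{sec:Introduction}
Let $\Omega \subset \mathbb{R}^d$, $d=1,2,3$, be a bounded Lipschitz
domain. Given a target $\overline{u} \in L^2(\Omega)$ and a regularization
parameter $\varrho > 0$, we look for a state $u_\varrho \in H^1_0(\Omega)$
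and a control $z_\varrho \in L^2(\Omega)$ which minimize
\begin{equation}\label{cost}
  \mathcal{J}(u_\varrho,z_\varrho) =
  \frac{1}{2} \, \| u_\varrho - \overline{u} \|^2_{L^2(\Omega)} +
  \frac{\varrho}{2} \, \| z_\varrho \|^2_{L^2(\Omega)}
\end{equation}
under the constraint
\begin{equation}\label{state}
  -\Delta u_\varrho = z_\varrho \quad \mbox{in } \Omega, \qquad
  u_\varrho = 0 \quad \mbox{on } \partial\Omega .
\end{equation}
There is exactly one minimizer. It is characterized by \eqref{state}
together with the equations
\begin{equation}\label{adjoint}
  p_\varrho + \varrho z_\varrho = 0 \quad \mbox{and} \quad
  -\Delta p_\varrho = u_\varrho - \overline{u} \quad \mbox{in } \Omega
\end{equation}
for the adjoint state $p_\varrho \in H^1_0(\Omega)$; see
\cite{Lions,Troeltzsch}. After eliminating the control, one discretizes
$u_\varrho$ and $p_\varrho$ by continuous, piecewise linear finite elements
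of mesh size $h$, and asks how close the computed state $u_{\varrho h}$
comes to the target.

The answer is the main theorem of Langer, L\"oscher, Steinbach, and Yang
\cite[Theorem~1]{LLSY}. On globally quasi-uniform meshes, and for
$\varrho = h^4$,
\begin{equation}\label{known}
  \| u_{\varrho h} - \overline{u} \|_{L^2(\Omega)} \leq
  c \, h^s \, |\overline{u}|_{H^s(\Omega)} \quad \mbox{for }
  \overline{u} \in H^1_0(\Omega) \cap H^s(\Omega), \; s=1,2,
\end{equation}
where, for $s=2$, the domain is assumed to be convex or smoothly bounded.
Their proof splits the error at $u_\varrho$. It first bounds
$u_\varrho - \overline{u}$ in $L^2(\Omega)$ and in $H^1(\Omega)$, and it
takes a further bound in $H^{-1}(\Omega)$ from Neum\"uller and Steinbach
\cite{NS}. An inverse inequality then leads to C\'ea's lemma for the
coupled system. Finally, both $u_\varrho$ and $p_\varrho$ are approximated,
the latter with the help of $H^2$ regularity.

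The later work known to us keeps this splitting. The analysis of mass
lumping in \cite{LLSY-lumping} builds on \eqref{known}, and the abstract
Galerkin theory in \cite[Section~2.2]{LLSY-nested} combines regularization
error estimates with C\'ea's lemma. The same is true for the wave equation
in \cite[Section~3.1]{LLSY-wave}, where only an $H^1$ bound of the adjoint
state is used, so that this variant does not call for $H^2$ regularity.
One can also dispense with the inverse inequality by using the C\'ea lemma
of Gaspoz, Kreuzer, Veeser, and Wollner \cite[Remark~3.3]{GKVW}. In either
case, $u_\varrho$ and $p_\varrho$ still have to be estimated and then
approximated.

In this paper, we avoid the splitting altogether. Neither $u_\varrho$ nor
$p_\varrho$ occurs in \eqref{known}, and they need not occur in its proof.
We compare the discrete state with an interpolant of $\overline{u}$, and the
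discrete adjoint state with zero. Testing the discrete equations with the
sum and the difference of these two errors gives one identity, and
\eqref{known} follows from it by the Cauchy--Schwarz inequality and Green's
formula. The only result we quote for this is the interpolation error
estimate \eqref{approximation}, which is also needed in \cite{LLSY}.

The weighted norm and the choice of test functions are not new. Stability
of the optimality system in this norm, uniformly in $\varrho$, is known from
Zulehner \cite{Zulehner}, Brenner, Liu, and Sung \cite{BLS}, and
\cite[Remark~2.5]{GKVW}, and we borrow the use of sums and differences from
this literature. Testing with $u_\varrho - \overline{u}$ is the basic step
in the continuous estimates of \cite[Section~2]{LLSY}. Our contribution is
the observation that one such step, carried out in the finite element
space, already proves the whole theorem.

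Section~\ref{sec:Regularization} contains this step, formulated for an
arbitrary subspace of $H^1_0(\Omega)$. In Section~\ref{sec:FEM}, we deduce
\eqref{known}, and we add the estimates for targets of fractional
regularity on polytopes. Section~\ref{sec:Conclusions} closes with some
remarks on the scope of the argument.

\section{Regularization error estimates in subspaces}
\label{sec:Regularization}
From now on, $\langle \cdot , \cdot \rangle$ and $\| \cdot \|$ denote the
inner product and the norm of $L^2(\Omega)$. For a linear subspace
$V \subset H^1_0(\Omega)$, we consider the problem to find
$(u,p) \in V \times V$ such that
\begin{align}
  \langle p , v \rangle +
  \sqrt{\varrho} \, \langle \nabla u , \nabla v \rangle & = 0
  && \mbox{for all } v \in V, \label{VF primal} \\
  \langle u , q \rangle -
  \sqrt{\varrho} \, \langle \nabla p , \nabla q \rangle & =
  \langle \overline{u} , q \rangle
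  && \mbox{for all } q \in V. \label{VF adjoint}
\end{align}
For $V = H^1_0(\Omega)$, this is the weak form of
\eqref{state}--\eqref{adjoint} with $u = u_\varrho$ and
$p = p_\varrho / \sqrt{\varrho}$. For a finite element space $V$, it is the
scheme of \cite[Section~3]{LLSY}, with both equations multiplied by
$\sqrt{\varrho}$. We work with the Hilbert space norm
\[
  \| v \|_\varrho :=
  \Big( \| v \|^2 + \sqrt{\varrho} \, \| \nabla v \|^2 \Big)^{1/2} .
\]
The regularity of the target $\overline{u} \in H^1(\Omega)$ enters through a
number $R \geq 0$ satisfying
\begin{equation}\label{R}
  \sqrt{\varrho} \, | \langle \nabla \overline{u} , \nabla v \rangle |
  \leq R \, \| v \|_\varrho \quad \mbox{for all } v \in H^1_0(\Omega).
\end{equation}
By the Cauchy--Schwarz inequality, and by Green's formula
$\langle \nabla \overline{u} , \nabla v \rangle =
- \langle \Delta \overline{u} , v \rangle$, respectively, we may take
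\begin{equation}\label{values of R}
  R = \varrho^{1/4} \, \| \nabla \overline{u} \|, \qquad \mbox{or} \qquad
  R = \varrho^{1/2} \, \| \Delta \overline{u} \| \quad \mbox{if }
  \Delta \overline{u} \in L^2(\Omega).
\end{equation}

\begin{lemma}\label{Lemma comparison}
  Let $\overline{u} \in H^1_0(\Omega)$ satisfy \eqref{R}, and let
  $(u,p) \in V \times V$ solve \eqref{VF primal}--\eqref{VF adjoint}.
  Then, for every $w \in V$,
  \begin{equation}\label{comparison}
    \Big( \| u - \overline{u} \|_\varrho^2 + \| p \|_\varrho^2 \Big)^{1/2}
    \leq (1+\sqrt{2}) \, \| \overline{u} - w \|_\varrho + \sqrt{2} \, R .
  \end{equation}
\end{lemma}

\begin{proof}
  Set $e = u - w \in V$, $\eta = \overline{u} - w$, and
  $N^2 = \| e \|_\varrho^2 + \| p \|_\varrho^2$ with $N \geq 0$. In terms of
  $e$, the equations \eqref{VF primal} and \eqref{VF adjoint} read
  \begin{align*}
    \langle p , v \rangle +
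    \sqrt{\varrho} \, \langle \nabla e , \nabla v \rangle & =
    \sqrt{\varrho} \, \langle \nabla \eta , \nabla v \rangle -
    \sqrt{\varrho} \, \langle \nabla \overline{u} , \nabla v \rangle , \\
    \langle e , q \rangle -
    \sqrt{\varrho} \, \langle \nabla p , \nabla q \rangle & =
    \langle \eta , q \rangle .
  \end{align*}
  Choose $v = e + p$ and $q = e - p$, and add. The mixed terms
  $\langle e , p \rangle$ and $\langle \nabla e , \nabla p \rangle$ cancel,
  and we are left with
  \begin{equation}\label{identity}
    N^2 = \langle \eta , q \rangle +
    \sqrt{\varrho} \, \langle \nabla \eta , \nabla v \rangle -
    \sqrt{\varrho} \, \langle \nabla \overline{u} , \nabla v \rangle .
  \end{equation}
  The parallelogram law gives
  $\| q \|_\varrho^2 + \| v \|_\varrho^2 = 2 N^2$. Hence, by the
  Cauchy--Schwarz inequality and \eqref{R},
  \[
    N^2 \leq \| \eta \|_\varrho
    \Big( \| q \|^2 + \sqrt{\varrho} \, \| \nabla v \|^2 \Big)^{1/2}
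    + R \, \| v \|_\varrho
    \leq \sqrt{2} \, \big( \| \eta \|_\varrho + R \big) \, N .
  \]
  Since $u - \overline{u} = e - \eta$, the left-hand side of
  \eqref{comparison} is at most $N + \| \eta \|_\varrho$, and the assertion
  follows.
\end{proof}

Although we do not need it below, we note that the choice
$V = H^1_0(\Omega)$ and $w = \overline{u}$ gives
$\| u_\varrho - \overline{u} \|_\varrho \leq \sqrt{2} \, R$. With
\eqref{values of R}, and up to the factor $\sqrt{2}$, these are the four
regularization error estimates for targets in $H^1_0(\Omega)$ in
\cite[Lemmas~1 and~2]{LLSY}.

\section{Finite element error estimates}
\label{sec:FEM}
Let $V_h \subset H^1_0(\Omega)$ be finite-dimensional, and denote by
$(u_{\varrho h},\widetilde{p}_{\varrho h})$ the solution of
\eqref{VF primal}--\eqref{VF adjoint} for $V = V_h$. It exists and is
unique, because the linear system is square, and
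Lemma~\ref{Lemma comparison} with $\overline{u} = w = 0$ and $R=0$ shows
that its kernel is trivial.

Our only requirement on $V_h$ is the standard approximation property: for
$s=1,2$ and every $\varphi \in H^1_0(\Omega) \cap H^s(\Omega)$, there is
some $\Pi_h \varphi \in V_h$ with
\begin{equation}\label{approximation}
  \| \varphi - \Pi_h \varphi \| +
  h \, \| \nabla ( \varphi - \Pi_h \varphi ) \|
  \leq c_A \, h^s \, | \varphi |_{H^s(\Omega)} .
\end{equation}
This is satisfied in the setting of \cite{LLSY}. Indeed, let $\Omega$ be
decomposed admissibly into shape regular simplices of diameter at most $h$,
let $S_h^1(\Omega)$ be the space of continuous, piecewise linear functions,
and let $V_h = S_h^1(\Omega) \cap H^1_0(\Omega)$. The Scott--Zhang operator
$\Pi_h : H^1(\Omega) \to S_h^1(\Omega)$ is linear, maps $H^1_0(\Omega)$ into
$V_h$, and satisfies \eqref{approximation} for all
$\varphi \in H^s(\Omega)$, $s=1,2$, with $c_A$ depending only on $d$ and on
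the shape regularity; see \cite{SZ} or \cite[Section~4.8]{BS}. If
$\partial\Omega$ is curved, a decomposition into straight simplices is not
exact, and \eqref{approximation} is the usual hypothesis on the treatment
of the boundary; see \cite[Chapter~1]{Thomee}. The proof in \cite{LLSY}
applies the same estimates to $\overline{u}$, whatever the shape of
$\Omega$. Thus the following theorem contains \cite[Theorem~1]{LLSY}.

\begin{theorem}\label{Theorem main}
  Let $V_h \subset H^1_0(\Omega)$ satisfy \eqref{approximation}, let
  $s \in \{1,2\}$, and let
  $\overline{u} \in H^1_0(\Omega) \cap H^s(\Omega)$. Then, for every
  $\varrho > 0$, and with $c = (1+\sqrt{2}) \, c_A + \sqrt{2d}$,
  \begin{equation}\label{main estimate}
    \Big( \| u_{\varrho h} - \overline{u} \|_\varrho^2 +
    \| \widetilde{p}_{\varrho h} \|_\varrho^2 \Big)^{1/2}
    \leq c \, \max \{ h^s , \varrho^{s/4} \} \,
    | \overline{u} |_{H^s(\Omega)} .
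  \end{equation}
  In particular, for $\varrho = h^4$ we have
  \begin{align}
    \| u_{\varrho h} - \overline{u} \|_{L^2(\Omega)}
    & \leq c \, h \, | \overline{u} |_{H^1(\Omega)}
    && \mbox{for } \overline{u} \in H^1_0(\Omega), \label{error H1} \\
    \| u_{\varrho h} - \overline{u} \|_{L^2(\Omega)}
    & \leq c \, h^2 \, | \overline{u} |_{H^2(\Omega)}
    && \mbox{for } \overline{u} \in H^1_0(\Omega) \cap H^2(\Omega).
    \label{error H2}
  \end{align}
\end{theorem}

\begin{proof}
  Let $m = \max \{ h , \varrho^{1/4} \}$ and $w = \Pi_h \overline{u}$.
  From \eqref{approximation} we get
  \[
    \| \overline{u} - w \|_\varrho \leq \frac{m}{h} \,
    \Big( \| \overline{u} - w \| +
    h \, \| \nabla (\overline{u} - w) \| \Big)
    \leq c_A \, m^s \, | \overline{u} |_{H^s(\Omega)} .
  \]
  By \eqref{values of R} and
  $\| \Delta \overline{u} \| \leq \sqrt{d} \, |\overline{u}|_{H^2(\Omega)}$,
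  we may take $R = \sqrt{d} \, m^s \, | \overline{u} |_{H^s(\Omega)}$.
  Inserting both into \eqref{comparison} gives \eqref{main estimate}.
\end{proof}

This completes the proof of the main result. For $\varrho = h^4$, the
estimate \eqref{main estimate} also bounds the gradient of the error and
the discrete control
$z_{\varrho h} = - \widetilde{p}_{\varrho h} / \sqrt{\varrho}$, namely
\[
  \| \nabla ( u_{\varrho h} - \overline{u} ) \| \leq
  c \, h^{s-1} \, | \overline{u} |_{H^s(\Omega)}, \qquad
  \| z_{\varrho h} \| \leq c \, h^{s-2} \, | \overline{u} |_{H^s(\Omega)} .
\]

For completeness, we also derive the estimates of
\cite[Corollary~1]{LLSY} for targets of intermediate regularity. For
$s \in [0,1]$, we write $H^s_0(\Omega)$ for the interpolation space
$[L^2(\Omega),H^1_0(\Omega)]_s$, equipped with its interpolation norm. We
use the interpolation inequality for the norms of linear operators, and the
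identity $H^s(\Omega) = [H^1(\Omega),H^2(\Omega)]_{s-1}$ for $1<s<2$ on
Lipschitz domains; see \cite[Chapter~14]{BS}.

\begin{cor}\label{Corollary fractional}
  Let $\Omega$ be a Lipschitz polytope, let
  $V_h = S_h^1(\Omega) \cap H^1_0(\Omega)$ be defined on an admissible,
  shape regular simplicial mesh, and let $\varrho = h^4$. Then
  \[
    \| u_{\varrho h} - \overline{u} \|_{L^2(\Omega)} \leq C \, h^s
    \begin{cases}
      \| \overline{u} \|_{H^s_0(\Omega)} &
      \mbox{for } \overline{u} \in H^s_0(\Omega), \; s \in [0,1], \\[1mm]
      \| \overline{u} \|_{H^s(\Omega)} &
      \mbox{for } \overline{u} \in H^1_0(\Omega) \cap H^s(\Omega), \;
      s \in (1,2],
    \end{cases}
  \]
  where $C$ depends only on $\Omega$, $s$, and the shape regularity.
\end{cor}

\begin{proof}
  For $\overline{u} \in L^2(\Omega)$ we argue as in \cite[Lemma~3]{LLSY}.
  Adding \eqref{VF primal} for $v = \widetilde{p}_{\varrho h}$ and
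  \eqref{VF adjoint} for $q = u_{\varrho h}$ gives
  $\| u_{\varrho h} \|^2 + \| \widetilde{p}_{\varrho h} \|^2 =
  \langle \overline{u} , u_{\varrho h} \rangle$, and therefore
  \[
    \| u_{\varrho h} - \overline{u} \|^2 =
    \| \overline{u} \|^2 - \| u_{\varrho h} \|^2 -
    2 \, \| \widetilde{p}_{\varrho h} \|^2 \leq \| \overline{u} \|^2 .
  \]
  The map $\overline{u} \mapsto u_{\varrho h} - \overline{u}$ is linear, so
  that interpolation with \eqref{error H1} settles the case $s \in [0,1]$.

  For $s \in (1,2]$, note that neither the Scott--Zhang estimate nor
  \eqref{values of R} requires a boundary condition on $\overline{u}$. We
  may therefore interpolate between $H^1(\Omega)$ and $H^2(\Omega)$, both
  for the operator $I - \Pi_h$ and, with $v \in H^1_0(\Omega)$ fixed, for
  the functional $\overline{u} \mapsto
  \sqrt{\varrho} \, \langle \nabla \overline{u} , \nabla v \rangle$. This
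  shows that $\| \overline{u} - \Pi_h \overline{u} \|_\varrho \leq
  C \, h^s \, \| \overline{u} \|_{H^s(\Omega)}$, and that \eqref{R} holds
  with $R = C \, h^s \, \| \overline{u} \|_{H^s(\Omega)}$. Since
  $\overline{u} \in H^1_0(\Omega)$, we have $\Pi_h \overline{u} \in V_h$,
  and Lemma~\ref{Lemma comparison} yields the assertion.
\end{proof}

\section{Conclusions and outlook}
\label{sec:Conclusions}
The error estimates \eqref{error H1} and \eqref{error H2} follow from the
identity \eqref{identity} and the approximation property
\eqref{approximation}. Apart from that property, no assumption on the mesh
or on the Lipschitz domain is needed. The choice $\varrho = h^4$ can be
read off from \eqref{comparison}: it is the value at which the norm
$\| \cdot \|_\varrho$ weights the gradient as \eqref{approximation} does.
Our results concern the error only. The analysis of the diagonal
preconditioners in \cite[Section~4]{LLSY} does rely on quasi-uniform meshes.

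The proof uses the ellipticity of the state operator, and the fact that the
state and its adjoint are sought in the same linear space. We have not
treated time-dependent state equations or inequality constraints, and it
remains to be seen whether a direct comparison with the target also
shortens the analysis in those cases.

\end{document}
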